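\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\CC}{\mathbb C}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\qquad$\Box$\par\medskip}

\begin{document}

\begin{center}
{\LARGE Exact formulas and unavoidable errors for the maximal rank of
$A+B_1XC_1+\cdots+B_kXC_k$ with $X$ of fixed rank\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.}
Tian expressed the maximal rank of $A+BXC$, over complex matrices $X$ of a
given rank, through ranks of block matrices. We study how far this extends
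when the same $X$ occurs in $k$ terms. We give a block-rank formula that is
exact for $k\leqslant2$ and always errs by at most $\lfloor k^2/4\rfloor$,
whatever the sizes of the matrices. For $X$ of full rank its worst-case error
is exactly $\binom{\lceil k/2\rceil}{2}$. It is the only formula with bounded
error among those which, like Tian's, scale linearly when the data are
repeated along a block diagonal. Hence an exact formula of this kind exists
if and only if $k\leqslant2$, and the best possible error has order $k^2$.
Applications to Sylvester expressions and to block matrix completion are
included.}

\section{Introduction}

Many questions about a matrix containing free parameters, for example whether
it can be made nonsingular, are answered by its largest possible rank. For
$A\in\CC^{m\times n}$, $B\in\CC^{m\times p}$, $C\in\CC^{q\times n}$ and
$0\leqslant t\leqslant\min\{p,q\}$, Tian \cite[Theorem 3.1]{T13} proved that
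\begin{equation}\label{tian}
\max_{r(X)=t}r(A+BXC)=\min\left\{r[A,\,B],\ \ r\mat{A\\C},\ \ r(A)+t\right\},
\end{equation}
where $r(\cdot)$ is the rank. This refines the formula for unrestricted $X$
\cite{TC}, and it depends on $X$ occurring only once. A general affine map
$\CC^{p\times q}\to\CC^{m\times n}$ has the form
\begin{equation}\label{phi}
\phi(X)=A+B_1XC_1+\cdots+B_kXC_k,\qquad
B_i\in\CC^{m\times p},\quad C_i\in\CC^{q\times n}.
\end{equation}
The case $k=2$ already contains the Sylvester, Stein and commutator
expressions. Put
\[
\rho_t(\phi)=\max\{\,r[\phi(X)]\mid X\in\CC^{p\times q},\ r(X)=t\,\}.
\]

To ask for a formula of the same kind as (\ref{tian}), we need a definition.
Let $\phi^{[d]}$ be obtained from (\ref{phi}) by replacing each coefficient
matrix $Z$ by $I_d\otimes Z$. A real-valued function $\Phi(\phi,t)$ of the
coefficient matrices and of $t$ is a {\em homogeneous formula} if
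\[
\Phi(\phi^{[d]},dt)=d\,\Phi(\phi,t),\qquad d=1,2,\ldots.
\]
Examples are $m,n,p,q,t$ and the rank of any block matrix built from sums and
products of the coefficients, their conjugate transposes and their
Moore--Penrose inverses. The class is closed under linear combinations, minima
and maxima, including those over scalar parameters. It contains the right-hand
side of (\ref{tian}).

\begin{problem}\label{prob}
{\rm For which $k$ is $\rho_t(\phi)$ given by a homogeneous formula? For the
other $k$, how small can the worst-case error of such a formula be?}
\end{problem}

There is a natural candidate. For a nonsingular $G\in\CC^{k\times k}$, let
$B_j^G=\sum_iG_{ij}B_i$ and $C_j^G=\sum_i(G^{-1})_{ji}C_i$, so that
$\phi(X)=A+\sum_jB_j^GXC_j^G$. For $0\leqslant\alpha\leqslant\beta\leqslant k$,
define
\begin{equation}\label{nu}
M_G(\alpha,\beta)=\mat{A&B_1^G&\cdots&B_\alpha^G\\ C_{\beta+1}^G&0&\cdots&0\\
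\vdots&\vdots&&\vdots\\ C_k^G&0&\cdots&0},\qquad
\nu_t(\phi)=\min_{G,\alpha,\beta}\{\,r[M_G(\alpha,\beta)]+(\beta-\alpha)t\,\}.
\end{equation}
This is a homogeneous formula, and for $k=1$ it is the right-hand side of
(\ref{tian}). When $t=\min\{p,q\}$ we may take $\alpha=\beta$, because an
additional block column raises the rank by at most $p$ and an additional block
row by at most $q$. We prove the following.
\begin{enumerate}
\item[(I)] Always $0\leqslant\nu_t-\rho_t\leqslant\lfloor k^2/4\rfloor$, and
$\rho_t=\nu_t$ if $k\leqslant2$ (Theorem \ref{main}).
\item[(II)] The largest value of $\nu_t-\rho_t$ subject to $t=\min\{p,q\}$ is
exactly $\binom{\lceil k/2\rceil}2$. For $k=6,10,14,\ldots$, a smaller
prescribed rank can produce a strictly larger error (Theorems \ref{main} and
\ref{ex}).
\item[(III)] Every other homogeneous formula has unbounded error
(Theorem \ref{unique}).
\end{enumerate}

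The closest general results concern spaces of matrices. When the $k$ terms
contain $k$ independent variables, the variable part is spanned by matrices of
rank one, and exact formulas are known; see \cite{Lo} and
\cite[Chapter 27]{T00}. For an arbitrary space, the best bound obtainable from
a zero block is the noncommutative rank. It is at most twice the maximal rank
\cite{FR}, and the factor two cannot be lowered \cite{DM2}. The maximal rank
can be approximated deterministically within any fixed relative error
\cite{BJP}. Iwamasa \cite{Iw} recently bounded, in terms of the ranks of the
coefficients, the size of the matrix substitutions that attain the
noncommutative rank. In contrast, (I) and (II) bound the difference between
the two ranks by a number depending on $k$ alone, for one repeated matrix
variable of any size.

The proof uses the lemma of Flanders below, together with the concavity
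argument of Derksen and Makam \cite[Lemma 2.7]{DM1}. The main step is to show
that the zero-block bound is attained wherever a certain rank function is
locally affine. The exterior products in our examples are a classical source
of singular matrix spaces \cite{EH,FR,DM2}.

Below, $\mathscr R(\cdot)$ and $\mathscr N(\cdot)$ denote range and null
space, $e_i$ is the $i$th unit vector, and $\mathbb N=\{0,1,\ldots\}$. All
vector spaces are complex and finite-dimensional. We need two elementary
lemmas.

\begin{lemma}[\cite{Fl}]\label{fl}
If $L_0$ has maximal rank in a linear space of matrices, then
$L\,\mathscr N(L_0)\subseteq\mathscr R(L_0)$ for every $L$ in that space.
\end{lemma}

\begin{pf}
Take $L_0={\rm diag}(I_d,0)$. The minors of $L_0+\varepsilon L$ of order $d+1$
that contain the leading $d\times d$ block vanish identically. Their
coefficients of $\varepsilon$ are the entries of the lower right block of $L$.
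\end{pf}

\begin{lemma}\label{dim}
Let $\dim E=\dim E'=l\geqslant1$, and let $U\subseteq E$ and $U'\subseteq E'$
have dimensions $c$ and $c'$. Then, for $0\leqslant\theta\leqslant l$,
\begin{align}
\dim(E\wedge U)&=lc-\binom{c+1}2\geqslant\frac{l-1}2\,c,\label{wedge}\\
\dim(U\otimes E'+E\otimes U')&=l(c+c')-cc'\geqslant\theta c+(l-\theta)c'.
\label{tensor}
\end{align}
\end{lemma}

\begin{pf}
The quotients by these subspaces are $\Lambda^2(E/U)$ and
$(E/U)\otimes(E'/U')$, which gives the equalities. The inequalities follow
from $c\leqslant l$ and
$cc'\leqslant l\min\{c,c'\}\leqslant(l-\theta)c+\theta c'$.
\end{pf}

\section{Rank optimization of a row block matrix}

We first treat a row block matrix whose blocks vary independently in a few
given linear spaces. Section 3 reduces (\ref{phi}) to this case.

A {\em system} consists of bilinear maps $V_i\times E_i\to W$, written
$(v,u)\mapsto vu$, for $i=1,\ldots,s$. Put $k_i=\dim E_i$. A product of
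subspaces means the span of the products of their elements. The system is
{\em nested} if $s=2$, $E_1=E_2$, $V_1\subseteq V_2$, and the first map is the
restriction of the second.

A {\em list} $x$ of size $a\in\mathbb N^s$ is an indexed family having, for
each $i$, exactly $a_i$ members of type $i$, which are vectors in $V_i$. Let
$S(x)$ be the sum of the spaces $vE_i$ over all members $v$, where $i$ is the
type of $v$. Thus $S(x)$ is the range of a row block matrix with one block for
each member. For a tuple $U$ of subspaces $U_i\subseteq E_i$, define
\[
f(a)=\max_{x\text{ of size }a}\dim S(x),\qquad
g_U(a)=\dim\sum_iV_iU_i+\sum_ia_i\codim U_i .
\]
Modulo $\sum_iV_iU_i$, a member of type $i$ contributes at most $\codim U_i$
dimensions. Hence
\[
\Delta(a):=\min_Ug_U(a)-f(a)\geqslant0,\qquad a\in\mathbb N^s.
\]

Call a list {\em general} if each of its sublists attains the maximum $f$ for
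its own size. This is a finite intersection of nonempty Zariski-open
conditions, so general lists of every size exist. Put $d_i(a)=f(a+e_i)-f(a)$,
and for $v$ of type $i$ put
\[
K(x,v)=\{\,u\in E_i\mid vu\in S(x)\,\}.
\]
If $x$ has size $a$ and the enlarged list $x\cup v$ is general, then
\begin{equation}\label{K}
\codim K(x,v)=d_i(a),\qquad V_i\,K(x,v)\subseteq S(x\cup v).
\end{equation}
Indeed, $K(x,v)$ is the null space of the map $E_i\to W/S(x)$, $u\mapsto vu$.
This map has rank $d_i(a)$, which is maximal as $v$ runs over $V_i$, so Lemma
\ref{fl} applies. Since $K(x,v)$ grows with $x$,
\begin{equation}\label{mono}
0\leqslant d_i\leqslant k_i,\quad\text{and $d_i$ is nonincreasing in every
coordinate.}
\end{equation}
Extend $f$ to $\mathbb Z^s$ by $f(a)=f(a^+)+\sum_ik_i\min\{a_i,0\}$, where
$a^+$ is the positive part of $a$. Then $d_i(a)=k_i$ if $a_i<0$, and
$d_i(a)=d_i(a^+)$ otherwise, so (\ref{mono}) holds on $\mathbb Z^s$. We regard
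$g_U$ as an affine function on $\mathbb Z^s$.

\begin{lemma}\label{flat}
Let $b\in\mathbb Z^s$ satisfy $d_i(b-e_i)=d_i(b)=:c_i$ for all $i$. Assume
that for each ordered pair $i\neq j$ at least one of the following holds:
\begin{enumerate}
\item[{\rm(i)}] $d_i(b+e_j)=c_i$;
\item[{\rm(ii)}] $d_i(b-e_i-e_j)=c_i$;
\item[{\rm(iii)}] the system is nested and $c_1=c_2$.
\end{enumerate}
Then $g_U(b)=f(b)$ for some $U$ with $\codim U_i=c_i$ for all $i$.
\end{lemma}

\begin{pf}
If $b_i\leqslant0$, then $c_i=d_i(b-e_i)=k_i$. We take $U_i=0$ and delete type
$i$. This subtracts $k_ib_i$ from both $f(b)$ and $g_U(b)$ and preserves the
hypotheses on the other types. So we may assume that all $b_i\geqslant1$.

Fix a general list $z$ of size $b+(1,\ldots,1)$. For each sublist $x$ of size
$b$, let
\[
T_i(x)=\{\,u\in E_i\mid V_iu\subseteq S(x)\,\}.
\]
Let $v$ be any member of $x$ of type $i$, and let $w$ be the member of
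$z\setminus x$ of type $i$. By (\ref{K}),
$K(x\setminus v,v)\subseteq T_i(x)\subseteq K(x,w)$, and both outer spaces
have codimension $c_i$. Therefore
\begin{equation}\label{T}
K(x\setminus v,v)=T_i(x)=K(x,w),\qquad\codim T_i(x)=c_i.
\end{equation}

We claim that $T_i(x)$ does not depend on $x$. It suffices to compare
$x=y\cup v$ and $x'=y\cup v'$, where $v,v'$ are distinct members of the same
type $j$.

Suppose that $j=i$. Then
$\dim(S(x)\cap S(x'))=2f(b)-f(b+e_i)=f(b-e_i)$, so $S(x)\cap S(x')=S(y)$. For
$u\in T_i(x)$, the vector $v'u$ lies in both $S(x)$ and $S(x')$. Hence
$u\in K(y,v')=T_i(x')$, and equality follows by dimension.

Suppose that $j\neq i$. Under (i), both $T_i(x)$ and $T_i(x')$ are contained
in $K(x\cup v',w)$, where $w$ is the unused member of type $i$, and this space
has codimension $c_i$. Under (ii), choose a member $v''$ of $y$ of type $i$.
By (\ref{K}), both spaces contain $K(y\setminus v'',v'')$, which has
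codimension $c_i$. Under (iii), $T_2\subseteq T_1$ on every sublist of size
$b$, and the codimensions agree. So $T_i=T_j$, and the previous paragraph
applies. The claim is proved.

Put $U_i=T_i(x)$ and $R=\sum_iV_iU_i$. Then $R\subseteq S(x)$ for every
sublist $x$ of size $b$. Fix such an $x$, take a member $v$ of type $i$, and
let $x'$ be obtained by exchanging $v$ for the unused member of that type. If
$vu\in R+S(x\setminus v)$, then $vu\in S(x')$, so $u\in K(x',v)=U_i$ by
(\ref{T}). Thus, when the spaces $vE_i$ are added to $R$ one at a time, each
raises the dimension by at least $c_i$. It follows that
\[
f(b)=\dim S(x)\geqslant\dim R+\sum_ib_ic_i=g_U(b).
\]
The reverse inequality holds because $\Delta(b)\geqslant0$.
\end{pf}

\begin{theorem}\label{core}
Let $a\in\mathbb N^s$. Then:
\begin{enumerate}
\item[{\rm(a)}] $\Delta(a)\leqslant\frac12\sum_i\lfloor k_i^2/4\rfloor$.
\item[{\rm(b)}] If $s=1$ and $k_1=k$, then
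$\Delta(a)\leqslant\binom{\lceil k/2\rceil}2$.
\item[{\rm(c)}] If the system is nested and $k_1=k_2=2$, then $\Delta(a)=0$.
\end{enumerate}
\end{theorem}

\begin{pf}
(a) Consider on $\mathbb Z^s$ the function
\[
F(y)=f(y)+\frac12\sum_i(y_i-a_i)(y_i-a_i-k_i).
\]
By (\ref{mono}), $|f|$ grows at most linearly, so the set $\mathcal M$ of
minimizers of $F$ is finite and nonempty. Let $b$ be any vertex of its convex
hull. For $0\neq h\in\mathbb Z^s$, the points $b\pm h$ do not both belong to
$\mathcal M$. Hence $F(b+h)+F(b-h)>2F(b)$, that is,
\[
2f(b)-f(b+h)-f(b-h)<\sum_ih_i^2.
\]
For $h=e_i$ this reads $d_i(b-e_i)-d_i(b)<1$. By (\ref{mono}), these two
integers have a common value $c_i$. For $h=e_i+e_j$ with $i\neq j$, it then
reads
\[
d_i(b-e_i-e_j)-d_i(b+e_j)<2.
\]
Since $d_i(b-e_i-e_j)\geqslant c_i\geqslant d_i(b+e_j)$, condition (i) or (ii)
of Lemma \ref{flat} holds. Take $U$ from that lemma and put $\delta=b-a$. Then
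$g_U(a)=f(b)-\sum_ic_i\delta_i$, and so
\begin{equation}\label{key}
\Delta(a)\leqslant g_U(a)-f(a)
=F(b)-F(a)+\frac12\sum_i\delta_i(k_i-2c_i-\delta_i).
\end{equation}
Here $F(b)\leqslant F(a)$. Also $0\leqslant c_i\leqslant k_i$, so the $i$th
summand is at most
$|\delta_i|(k_i-|\delta_i|)\leqslant\lfloor k_i^2/4\rfloor$. This proves (a).

(b) Write $d=d_1$, and call $b\in\mathbb Z$ flat if $d(b-1)=d(b)$. Lemma
\ref{flat} applies at every flat point, so we may assume that $a$ is not flat.
As $d$ is bounded and monotone, there are nearest flat points $b'<a<b''$, and
\[
k\geqslant d(b')>d(b'+1)>\cdots>d(b''-1)\geqslant0.
\]
The subspaces given by Lemma \ref{flat} at $b'$ and $b''$ yield, respectively,
\begin{align*}
\Delta(a)&\leqslant\sum_{l=b'}^{a-1}\bigl(d(b')-d(l)\bigr)
\leqslant\binom{k-d(a-1)+1}2,\\
\Delta(a)&\leqslant\sum_{l=a}^{b''-1}\bigl(d(l)-d(b'')\bigr)
\leqslant\binom{d(a)+1}2,
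\end{align*}
because the summands are distinct nonnegative integers, bounded by $k-d(a-1)$
in the first sum and by $d(a)$ in the second. These two bounds add up to at
most $k-1$, so one of them is at most $\lceil k/2\rceil-1$. This proves (b).

(c) Suppose that $\Delta(a)\geqslant1$. Then (\ref{key}) forces, for every
vertex $b$, both $F(b)=F(a)$ and $\delta_i(2-2c_i-\delta_i)=1$ for $i=1,2$.
Consequently,
\[
\delta_i=\pm1,\qquad c_i=1-\delta_i,\qquad f(b)=f(a)+\delta_1+\delta_2-1.
\]
For $\{i,j\}=\{1,2\}$ we obtain
\[
f(a+\delta_ie_i)=f(b-\delta_je_j)=f(b)-\delta_jc_j=f(a)+\delta_i.
\]
Now $a\in\mathcal M$ is a convex combination of the vertices, so for each $i$
both signs of $\delta_i$ occur. Thus $d_i(a-e_i)=d_i(a)=1$ for $i=1,2$. Lemma
\ref{flat}, with condition (iii), applies at $a$ and gives $\Delta(a)=0$, a
contradiction.
\end{pf}

\section{Rank optimization of $A+B_1XC_1+\cdots+B_kXC_k$}

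We attach a nested system to (\ref{phi}). Let $H$ be the block column with
blocks $A,C_1,\ldots,C_k$, and put
\[
E=\CC^k,\quad V_1=\CC^q\oplus0\ \subseteq\ V_2=\CC^q\oplus\CC^p,\quad
W=(\CC^m\oplus\CC^{kq})/\mathscr R(H),\quad\kappa=r(H)-kq.
\]
For $(y,z)\in V_2$ and $u\in E$, define
\begin{equation}\label{prod}
(y,z)u=\Bigl(-\sum_iu_iB_iz,\ u_1y,\ \ldots,\ u_ky\Bigr)+\mathscr R(H).
\end{equation}
Let $\Gamma_X=\{(y,Xy)\mid y\in\CC^q\}$ be the graph of $X$.

\begin{lemma}\label{red}
For this system and $0\leqslant t\leqslant\min\{p,q\}$,
\begin{equation}\label{red1}
r[\phi(X)]=\dim\Gamma_XE+\kappa,\qquad
\rho_t(\phi)=f(q-t,t)+\kappa,\qquad
\nu_t(\phi)=\min_Ug_U(q-t,t)+\kappa.
\end{equation}
Conversely, every bilinear map $(\CC^q\oplus\CC^p)\times\CC^k\to\CC^m$ arises,
up to an isomorphism of the target, from a function {\rm(\ref{phi})} with
$n=kq$ and $\kappa=0$.
\end{lemma}

\begin{pf}
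Taking a Schur complement, we find
\[
r(H)+\dim\Gamma_XE=r\mat{A&-B_1X&\cdots&-B_kX\\C_1&I_q&&\\
\vdots&&\ddots&\\C_k&&&I_q}=kq+r[\phi(X)].
\]
This is the first equality. If $r(X)=t$, then $\Gamma_X$ is spanned by a list
of size $(q-t,t)$. Conversely, such a list forms the columns of
$\left[\begin{smallmatrix}Y_1&Y_2\\0&Z\end{smallmatrix}\right]$. On a dense
open set of lists, $Y=[Y_1,Y_2]$ is nonsingular and $r(Z)=t$. The span is then
the graph of $[0,Z]Y^{-1}$, which has rank $t$. This gives the second
equality.

Replacing $U_1$ by $U_1+U_2$ does not increase $g_U(q-t,t)$, so we may assume
that $U_2\subseteq U_1$. Such pairs are exactly the spans of the first
$\alpha$ and the first $\beta$ columns of a nonsingular $G$. The space
$V_1U_1+V_2U_2$ is the image in $W$ of
\[
\mathscr R[B_1^G,\ldots,B_\alpha^G]\oplus(U_1\otimes\CC^q).
\]
Apply $G^{-1}\otimes I_q$ to $\CC^{kq}$. This replaces each $C_j$ in $H$ by
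$C_j^G$, and it carries $U_1\otimes\CC^q$ onto the first $\beta$ blocks. Hence
\[
r(H)+\dim(V_1U_1+V_2U_2)=\beta q+r[M_G(\alpha,\beta)].
\]
Adding $(q-t)(k-\beta)+t(k-\alpha)-kq$ to both sides gives
\begin{equation}\label{red2}
g_U(q-t,t)+\kappa=r[M_G(\alpha,\beta)]+(\beta-\alpha)t,
\end{equation}
and the third equality follows.

Finally, given a bilinear map, define
\[
A(y_1,\ldots,y_k)=\sum_i(y_i,0)e_i,\qquad B_iz=(0,z)e_i,\qquad
C_i(y_1,\ldots,y_k)=y_i .
\]
Then $r(H)=kq$. The map $\CC^m\oplus\CC^{kq}\to\CC^m$,
$(w,\eta)\mapsto A\eta-w$, is onto and has null space $\mathscr R(H)$. It
carries (\ref{prod}) to the given product.
\end{pf}

\begin{theorem}\label{main}
Let $\phi$ be as in {\rm(\ref{phi})}, and let
$0\leqslant t\leqslant\min\{p,q\}$. Then:
\begin{enumerate}
\item[{\rm(a)}]
$0\leqslant\nu_t(\phi)-\rho_t(\phi)\leqslant\lfloor k^2/4\rfloor$.
\item[{\rm(b)}] If $t=\min\{p,q\}$, then $\rho_t(\phi)$ is the maximal rank
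over all $X$, and
$\nu_t(\phi)-\rho_t(\phi)\leqslant\binom{\lceil k/2\rceil}2$.
\item[{\rm(c)}] If $k\leqslant2$, then $\rho_t(\phi)=\nu_t(\phi)$. Explicitly,
with $B_{\lambda\mu}=\lambda B_1+\mu B_2$ and
$C_{\lambda\mu}=\lambda C_2-\mu C_1$,
\begin{multline}\label{two}
\max_{r(X)=t}r(A+B_1XC_1+B_2XC_2)=\min_{(\lambda,\mu)\neq(0,0)}\min\Biggl\{
r[A,B_1,B_2],\ \ r\mat{A\\C_1\\C_2},\ \ r(A)+2t,\\
r[A,B_{\lambda\mu}]+t,\ \ r\mat{A\\C_{\lambda\mu}}+t,\ \
r\mat{A&B_{\lambda\mu}\\C_{\lambda\mu}&0}\Biggr\}.
\end{multline}
\end{enumerate}
\end{theorem}

\begin{pf}
By (\ref{red1}), $\nu_t-\rho_t=\Delta(q-t,t)$. So Theorem \ref{core}(a) gives
(a), including equality for $k=1$, and Theorem \ref{core}(c) gives equality
for $k=2$. If the first column of $G\in\CC^{2\times2}$ is $(\lambda,\mu)^T$,
then $B_1^G=B_{\lambda\mu}$ and $C_2^G=C_{\lambda\mu}/\det G$. The six choices
of $(\alpha,\beta)$ in (\ref{nu}) now give (\ref{two}).

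For (b), matrices of full rank are dense, so $\rho_t$ is the unrestricted
maximum. Use the system with the single type $V_2$. Every graph $\Gamma_X$ is
spanned by $q$ vectors of $V_2$, and a dense open set of such lists span
graphs. Hence $\rho_t=f(q)+\kappa$. By (\ref{red2}) with $\alpha=\beta$, we
have $\nu_t=\min_Ug_U(q)+\kappa$. Now apply Theorem \ref{core}(b).
\end{pf}

\begin{corollary}\label{alg}
For rational coefficient matrices, $\nu_t(\phi)$ can be computed in
deterministic polynomial time. Hence $\rho_t(\phi)$ can be so computed within
an additive error $\lfloor k^2/4\rfloor$, and exactly if $k\leqslant2$.
\end{corollary}

\begin{pf}
Let $Y$ and $Z$ be $p\times t$ and $t\times q$ matrices of indeterminates. The
matrix
\[
L=\mat{A&B_1Y&\cdots&B_kY\\ZC_1&-I_t&&\\\vdots&&\ddots&\\ZC_k&&&-I_t}
\]
has rank $kt+r[\phi(YZ)]$. If $d\times d$ matrices are substituted for the
indeterminates, its maximal rank becomes $dkt+\rho_{dt}(\phi^{[d]})$. The
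limit of this number divided by $d$ is the noncommutative rank of $L$
\cite[Lemmas 1.8 and 2.3]{DM2}. By Theorem \ref{main}(a) and the homogeneity
of $\nu$, the limit is $kt+\nu_t(\phi)$. The noncommutative rank over
$\mathbb Q$ is computable in deterministic polynomial time \cite{IQS}.
\end{pf}

The same argument covers several variables. For
\begin{equation}\label{multi}
\phi(X_1,\ldots,X_l)=A+\sum_{j=1}^l\sum_{i=1}^{k_j}B_{ji}X_jC_{ji},\qquad
X_j\in\CC^{p_j\times q_j},\quad r(X_j)=t_j,
\end{equation}
let $\rho$ be the maximal rank. To define $\nu$, choose $G_j,\alpha_j,\beta_j$
for each variable, border $A$ by all the blocks selected as in (\ref{nu}), add
$\sum_j(\beta_j-\alpha_j)t_j$ to the rank, and minimize.

\begin{corollary}\label{several}
For {\rm(\ref{multi})}, put $\omega_j=\frac12$ if $t_j=\min\{p_j,q_j\}$, and
$\omega_j=1$ otherwise. Then
\[
0\leqslant\nu-\rho\leqslant\sum_j\omega_j\lfloor k_j^2/4\rfloor .
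\]
\end{corollary}

\begin{pf}
Stack $A$ and all the $C_{ji}$ to form $H$. Give each variable its own summand
$\CC^{k_jq_j}$ and its own product (\ref{prod}). The computations in Lemma
\ref{red} apply to each summand, with $\kappa=r(H)-\sum_jk_jq_j$. As in the
proof of Theorem \ref{main}, a variable of full rank needs one type and any
other variable needs two. Theorem \ref{core}(a) gives the bound.
\end{pf}

\section{Lower bounds for the error of rank formulas}

We now show that Theorem \ref{main}(b) is sharp for every $k$, and that its
bound does not extend to all $t$.

\begin{theorem}\label{ex}
The following functions exist.
\begin{enumerate}
\item[{\rm(a)}] For $k\geqslant3$, $t\geqslant\lceil k/2\rceil-1$,
$p\geqslant\max\{t,\lfloor k/2\rfloor+1\}$ and $q\geqslant t$, a function
{\rm(\ref{phi})} with
\[
\nu_t-\rho_t=\binom{\lceil k/2\rceil}2 .
\]
\item[{\rm(b)}] For $k=4h+2$ with $h\geqslant1$, a function {\rm(\ref{phi})}
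with $(p,q,t)=(2h+2,\,2h+1,\,h+1)$ and
\[
\nu_t-\rho_t\geqslant\frac{k^2-4}8=\binom{k/2}2+h.
\]
\item[{\rm(c)}] For $k\geqslant2$ and even $l$, a function {\rm(\ref{multi})}
with all $k_j=k$ and all $X_j$ of full rank that attains the upper bound in
Corollary {\rm\ref{several}}.
\end{enumerate}
\end{theorem}

\begin{pf}
By the converse part of Lemma \ref{red}, it suffices to specify the products.
In each case $\kappa=0$.

(a) First take $t=q=\lceil k/2\rceil-1$ and $p=k-q$. Let $V_2=E=\CC^k$,
$W=\Lambda^2E$ and $vu=v\wedge u$. By (\ref{wedge}),
\[
r[\phi(X)]=\dim(\Gamma_X\wedge E)=kq-\binom{q+1}2\quad\text{for every }X.
\]
Since $q\leqslant(k-1)/2$, (\ref{wedge}) also gives
\[
g_U(0,q)\geqslant\dim(E\wedge U_2)+q\codim U_2\geqslant kq,
\]
with equality for $U=0$. So $\nu_q=kq=n$, and the error is as stated. For
larger sizes, append zero columns to the $B_i$ and zero rows to the $C_i$.
This changes neither the constant rank of $\phi(X)$ nor the ranks of the
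$M_G(\alpha,\beta)$. As $\nu_t$ is nondecreasing in $t$ and at most $n$, it
remains equal to $n$.

(b) Let $q=2h+1$, so that $k=2q$. Fix a subspace $Q\subset E=\CC^k$ of
dimension $q$, and use bars for images in $\overline E=E/Q$. Define
\[
V_1=Q\oplus0\ \subset\ V_2=E\oplus\CC,\qquad W=\Lambda^2E\oplus\overline E,
\qquad(y,\xi)u=(y\wedge u,\ \xi\overline u).
\]
The relevant lists have size $(h,h+1)$. On a dense open set of them, the span
is $\{(y,\ell(y))\mid y\in P\}$, where $\ell$ is a linear form on a subspace
$P\subset E$ with $\dim P=q$ and $\dim\overline P\leqslant h+1$. Then $S(x)$
is the range of the map
\[
P\otimes E\to W,\qquad y\otimes u\mapsto(y\wedge u,\ \ell(y)\overline u).
\]
This map sends the symmetric tensors of $P\otimes P$ into
$0\oplus\overline P$. Its nullity is therefore at least
$\binom{q+1}2-(h+1)=2h(h+1)$, and $\rho_t\leqslant kq-2h(h+1)$.

On the other hand,
\[
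V_1U_1+V_2U_2=(Q\wedge U_1+E\wedge U_2)\oplus\overline U_2 .
\]
The chain $0\subset\Lambda^2Q\subset Q\wedge E\subset\Lambda^2E$ has
successive quotients $\Lambda^2Q$, $Q\otimes\overline E$ and
$\Lambda^2\overline E$. The subspaces that $Q\wedge U_1+E\wedge U_2$ induces
in these quotients contain, respectively,
\[
Q\wedge(U_1\cap Q),\qquad Q\otimes\overline U_1+(U_2\cap Q)\otimes\overline E,
\qquad\overline E\wedge\overline U_2 .
\]
By Lemma \ref{dim} with $l=2h+1$, their dimensions are at least
\[
h\dim(U_1\cap Q),\qquad h\dim\overline U_1+(h+1)\dim(U_2\cap Q),\qquad
h\dim\overline U_2 .
\]
Adding these and $\dim\overline U_2$, we get
$\dim(V_1U_1+V_2U_2)\geqslant h\dim U_1+(h+1)\dim U_2$. Thus
$g_U(h,h+1)\geqslant kq$ for all $U$, and
$\nu_t-\rho_t\geqslant2h(h+1)=(k^2-4)/8$.

(c) Both $\rho$ and $\nu$ are additive for block diagonal sums in disjoint
variables, so let $l=2$. Take $q_1=\lfloor k/2\rfloor$, $q_2=k-q_1$ and
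$p_j=k-q_j$. Each variable has one type, with vectors in $E=\CC^k$. Let
$W=E\otimes E$, with products $v\otimes u$ for $X_1$ and $u\otimes v$ for
$X_2$. The function $\phi$ is obtained by placing the two functions from Lemma
\ref{red} side by side. By (\ref{tensor}),
\begin{align*}
r[\phi(X_1,X_2)]&=\dim(\Gamma_{X_1}\otimes E+E\otimes\Gamma_{X_2})
=k^2-q_1q_2,\\
g_U(q_1,q_2)&=\dim(E\otimes U_1+U_2\otimes E)+q_1\codim U_1+q_2\codim U_2
\geqslant k^2,
\end{align*}
with equality for $U=0$. Hence $\nu-\rho=q_1q_2=\lfloor k^2/4\rfloor$.
\end{pf}

For $k=3$, the function in (a) is equivalent to the familiar $3\times3$
skew-symmetric matrix with entries $1,x_1,x_2$ above the diagonal. The next
theorem shows that choosing another homogeneous formula cannot reduce these
errors.

\begin{theorem}\label{unique}
Fix $k$, and let $\Phi$ be a homogeneous formula for the functions
{\rm(\ref{phi})}. If $|\Phi(\phi,t)-\rho_t(\phi)|$ is bounded over all sizes,
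coefficients and $t$, then $\Phi(\phi,t)=\nu_t(\phi)$ identically. The same
holds when only $t=\min\{p,q\}$ is considered. In consequence:
\begin{enumerate}
\item[{\rm(a)}] An exact homogeneous formula for $\rho_t$ exists if and only
if $k\leqslant2$.
\item[{\rm(b)}] For $t=\min\{p,q\}$, the least worst-case error of a
homogeneous formula is $\binom{\lceil k/2\rceil}2$.
\item[{\rm(c)}] When all $t$ are allowed, it lies between
$\binom{\lceil k/2\rceil}2$ and $\lfloor k^2/4\rfloor$, and it is at least
$(k^2-4)/8$ if $k\equiv2\pmod4$.
\end{enumerate}
\end{theorem}

\begin{pf}
Suppose that the error is at most $c$. By Theorem \ref{main}(a),
\[
d\,|\Phi(\phi,t)-\nu_t(\phi)|=|\Phi(\phi^{[d]},dt)-\nu_{dt}(\phi^{[d]})|
\leqslant c+k^2/4
\]
for every $d$, so $\Phi(\phi,t)=\nu_t(\phi)$. The condition $t=\min\{p,q\}$ is
preserved on passing to $(\phi^{[d]},dt)$. Parts (a)--(c) now follow from
Theorems \ref{main} and \ref{ex}.
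\end{pf}

\section{Sylvester expressions and completion of a block matrix}

We give two special cases of the exact formula (\ref{two}).

\begin{corollary}
Let $A\in\CC^{m\times n}$, $B\in\CC^{m\times m}$, $C\in\CC^{n\times n}$ and
$0\leqslant t\leqslant\min\{m,n\}$. Then
\begin{multline*}
\max_{r(X)=t}r(A+BX-XC)=\min_{\mu\in\CC}\min\biggl\{m,\ \ n,\ \ r(A)+2t,\ \
r[A,\,B-\mu I_m]+t,\\
r\mat{A\\C-\mu I_n}+t,\ \ r\mat{A&B-\mu I_m\\C-\mu I_n&0}\biggr\}.
\end{multline*}
\end{corollary}

\begin{pf}
Take $B_1=B$, $C_1=I_n$, $B_2=-I_m$ and $C_2=C$ in (\ref{two}). For
$\lambda=0$ the last three terms are at least $\min\{m,n\}$, so we may set
$\lambda=1$.
\end{pf}

Theorem 4.2 of \cite{T13} treats a block matrix $M+K\otimes X$ in which the
$2\times2$ pattern $K$ has rank one. A nonsingular pattern reduces to $K=I_2$
on multiplying by $K^{-1}\otimes I_m$, and is covered by the next result.

\begin{corollary}
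Let $M=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ with
$A,B,C,D\in\CC^{m\times n}$, and let $0\leqslant t\leqslant\min\{m,n\}$. Then
\begin{multline*}
\max_{r(X)=t}r\mat{A+X&B\\C&D+X}=\min_{(\lambda,\mu)\neq(0,0)}\min\biggl\{
2m,\ \ 2n,\ \ r(M)+2t,\\
m+t+r[\mu A-\lambda C,\ \mu B-\lambda D],\ \
n+t+r\mat{\lambda A+\mu B\\\lambda C+\mu D}\biggr\}.
\end{multline*}
\end{corollary}

\begin{pf}
Apply (\ref{two}) with constant term $M$, $B_i=e_i\otimes I_m$ and
$C_i=e_i^T\otimes I_n$. The matrix $B_{\lambda\mu}$ has rank $m$, and the rows
of $[\mu I_m,-\lambda I_m]$ span its left null space. The matrix
$C_{\lambda\mu}$ has rank $n$, and the columns of $[\lambda I_n,\mu I_n]^T$
span its null space. This gives the fourth and fifth terms. The sixth term of
(\ref{two}) is at least $m+n\geqslant\min\{2m,2n\}$ and can be dropped.
\end{pf}

\section{Concluding remarks}

Formula (\ref{tian}) extends exactly to two occurrences of $X$, and no
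homogeneous formula is exact for three or more. For larger $k$, (\ref{nu}) is
the best homogeneous formula, and its worst-case error has order $k^2$
independently of the dimensions.

We have determined this error exactly for $k\leqslant2$, and for every $k$
when $X$ has full rank or is unrestricted. When all prescribed ranks are
allowed, our bounds are asymptotically $k^2/8$ and $k^2/4$, and the exact
value remains open. Theorem \ref{ex}(b) shows that it can exceed the full-rank
value. Theorem \ref{unique} does not exclude nonhomogeneous expressions, such
as those involving rounding, and the minimal rank of (\ref{phi}) is not
treated here.

\end{document}
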